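\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{times}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{innercustomthm}{Theorem}
\newenvironment{customthm}[1]
  {\renewcommand\theinnercustomthm{#1}\innercustomthm}
  {\endinnercustomthm}

\renewcommand{\H}{\mathcal{H}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TV}{\mathtt{TV}}
\newcommand{\VC}{\mathtt{VC}}
\newcommand{\VCa}{\mathtt{VC}^{*\mathrm{a}}}
\newcommand{\sd}{\mathtt{sd}}
\newcommand{\simp}{\mathrm{simp}}
\newcommand{\ant}{\mathrm{ant}}
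\newcommand{\sh}{\mathtt{sh}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Short proofs for spherical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Chornomaz, Moran, and Waknine on the \emph{spherical dimension} says that, under any prescribed bounds on the VC and dual antipodal VC dimensions, some class has simplicial spherical dimension at least $n$ exactly when some class disambiguates linear classifiers with margin on the $n$-sphere. We prove this theorem, in its full form, in about a page. In one direction we replace every distribution by its most likely example. In the other we restrict the disambiguation to the vertices of a fine triangulation. A variant of the argument shows that the three versions of the spherical dimension agree on every class.

We also give a short proof of their second main result, that the space of realizable distributions of an extremal class, other than the full cube, deformation retracts onto the cubical complex of the class. Our retraction treats one coordinate at a time. It does not use the contractibility of the cubical complex, which comes out as a consequence.
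\end{abstract}

\section{Introduction}\label{sec-intro}

A concept class $\H\subseteq Y^X$, where $Y=\{\pm1\}$, shatters $d$ points if all labelings of these points are realizable. In that case the realizable distributions on these points form a sphere of dimension $d-1$, on which negating the labels acts as the antipodal map. Chornomaz, Moran, and Waknine~\cite{CMW} turned this observation into a relaxation of the VC dimension. For a class over a finite domain, the \emph{spherical dimension} $\sd(\H)$ is the largest $n$ for which some continuous map $f$ from $\S^n$ to the space $\Delta_\H$ of realizable distributions satisfies $f(-u)=-f(u)$. It has a simplicial version $\sd_\simp$ and an infinitely supported version $\sd_\infty$; all three are defined in Section~\ref{sec-sd}.

This paper gives simpler proofs of the main theorem of~\cite{CMW}, which concerns disambiguations, and of its theorem on extremal classes. No statement from~\cite{CMW} is used in the proofs. We state the results briefly here and in extended form where they are proved.

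\subsection*{Disambiguations of linear classifiers with margin}

A linear classifier with margin on $\S^n$ is $+1$ on a cap of radius $\varepsilon$, is $-1$ on the opposite cap, and is undefined elsewhere. A class of total functions \emph{disambiguates} $\S^n$ if, for some $\varepsilon>0$, it contains an extension of each such classifier. Alon, Hanneke, Holzman, and Moran~\cite{AHHM} asked whether linear classifiers with margin have disambiguations whose VC dimension does not grow with $n$. For fixed $\varepsilon$, Bourneuf, Kiladjian, and Thomass\'e~\cite{BKT} recently answered in the negative. When $\varepsilon$ may depend on $n$, the following theorem turns the question into one about the spherical dimension. Here $\VCa$ is the dual antipodal VC dimension.

\begin{theorem}[Main theorem; Theorem~1 in~\cite{CMW}]\label{th-main}
Let $a$, $b$, and $n\geq 0$ be integers. Among the classes with $\VC\leq a$ and $\VCa\leq b$, there is one with $\sd_\simp\geq n$ if and only if there is one that disambiguates $\S^n$.
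\end{theorem}

The only earlier proof we know is the original one. It symmetrizes classes, extends them to antipodal domains, restates disambiguation in terms of open covers, and spreads a disambiguation from the vertices of a simplicial sphere to the whole sphere through a barycentric subdivision. Two observations remove these four stages. First, taking the most likely example of $f(u)$ gives a disambiguation of all of $\S^n$ at once, and uniform continuity of $f$ supplies the margin. Second, a disambiguation, antipodal or not, itself admits an $n$-sphere.

We keep two formulas from~\cite{CMW}: the pullback of a class along a map into $X\times Y$, and the encoding of two opposite vertices as the two labelings of one point. Rounding to a largest barycentric coordinate is an old device from simplicial approximation. The closest use we know is by Simonyi and Tardos~\cite{ST}, who characterized the coindex of the box complex by homomorphisms from Borsuk graphs.

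It was suggested in~\cite{CMW} that the three spherical dimensions can differ on individual classes. Choosing the example by a union bound, instead of by likelihood, shows that they cannot.

\begin{theorem}\label{th-three}
Every class $\H$ satisfies $\sd_\simp(\H)=\sd(\H)=\sd_\infty(\H)$.
\end{theorem}

The first equality is also an instance of equivariant simplicial approximation. To our knowledge, the second is new.

\subsection*{Embeddings into extremal classes}

A class over a finite domain is \emph{extremal} if it has as many concepts as shattered sets. Such classes, also called lopsided or ample, have been discovered several times~\cite{Lawrence,BR,BCDK06}. Chase, Chornomaz, Hanneke, Moran, and Yehudayoff~\cite{CCHMY} proved that they satisfy $\VC^*\leq 2\VC+1$, which limits how cheaply a general class can be embedded into one. This was strengthened in~\cite{CMW} as follows.

\begin{theorem}[\cite{CMW}]\label{th-extremal}
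For an extremal class $\E$, there is a continuous map from $\Delta_\E$ to the $\VC(\E)$-dimensional cubical complex $\CC_\E$ that identifies no two antipodal points. Consequently, $\sd(\E)\leq 2\VC(\E)-1$.
\end{theorem}

The proof in~\cite{CMW} starts from the contractibility of the cubical complexes of all restrictions of $\E$, for which see~\cite{CCMW}. It assembles the contractions into a deformation retraction by an induction on stars and links in a barycentric subdivision. Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT} later built a different retraction, and they also single out contractibility as the key property.

We instead view the cone over $\Delta_\E$ as a union of unit boxes in $[-1,1]^X$ and push it outward, one coordinate at a time. Each push is the textbook collapse of a prism~\cite[Proposition~0.16]{Hatcher}. Extremality is needed only to check that the pushes in the two opposite directions fit together. This check is a geometric form of the commutation of projections and strong projections of ample sets, due to Bandelt, Chepoi, Dress, and Koolen~\cite{BCDK06}; see~\cite{BCDK26} for related properties of their cubical complexes.

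\subsection*{Paper overview}

Sections~\ref{sec-prelim} and~\ref{sec-sd} contain the definitions. Section~\ref{sec-disamb} proves Theorems~\ref{th-main} and~\ref{th-three}, and Section~\ref{sec-extremal} proves Theorem~\ref{th-extremal}. The proof of the main theorem is complete at the end of Section~\ref{sec-equivalence}.

\section{Preliminaries}\label{sec-prelim}

\subsection{Learning theory toolbox}

Classes are nonempty unless we say otherwise. An \emph{example} is a pair $z=(x,y)\in X\times Y$, and $-z=(x,-y)$. A concept $h$ \emph{agrees} with $z$ if $h(x)=y$. A set of examples is \emph{realizable} by $\H$ if one concept agrees with all of them.

For a distribution $\mu$ on examples, $L_\mu(h)$ is the probability that $h$ disagrees with $z\sim\mu$; as usual, concepts are taken to be measurable. We call $\mu$ \emph{realizable} if $\inf_{h\in\H}L_\mu(h)=0$. Over a finite domain this means that the support of $\mu$ is realizable. The realizable distributions form a metric space $\Delta_\H$ under the total variation distance $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. We write $-\mu$ for the law of $-z$, and put $\Delta^\ant_\H=\Delta_\H\cap-\Delta_\H$.

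A set $S\subseteq X$ is \emph{shattered} if $\H|_S=Y^S$, and $\VC(\H)$ is the largest size of a shattered set. The dual dimension $\VC^*(\H)$ is the largest $k$ for which there are $h_1,\dots,h_k\in\H$ such that every $r\in Y^k$ equals $(h_1(x),\dots,h_k(x))$ for some $x$. If we ask only that every $r$ equal $\pm(h_1(x),\dots,h_k(x))$ for some $x$, we get the \emph{dual antipodal VC dimension} $\VCa(\H)\geq\VC^*(\H)$.

\subsection{Topological toolbox}

An \emph{antipodal domain} is a set $T$ with a fixed-point free involution $t\mapsto-t$. A \emph{set of representatives} contains exactly one point of each pair $\{t,-t\}$. A map $z$ is \emph{odd} if $z(-t)=-z(t)$ for all $t$; odd maps need not be continuous. A class over $T$ is \emph{antipodal} if all its concepts are odd.

The unit sphere $\S^n\subseteq\R^{n+1}$ carries the geodesic distance, and $B(u,\varepsilon)$ is the closed cap of radius $\varepsilon$ around $u$. A \emph{simplicial $n$-sphere} $\Q$ is a finite simplicial complex with a simplicial involution, whose realization has an odd homeomorphism onto $\S^n$. Its vertex set $V(\Q)$ is an antipodal domain.

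An \emph{$\varepsilon$-fine triangulation} of $\S^n$ is a simplicial $n$-sphere, identified with $\S^n$ in this way, whose simplices have diameter at most $\varepsilon$. One exists for every $\varepsilon>0$: subdivide the boundary of the crosspolytope barycentrically enough times, and project it radially (see~\cite[Section~1.7]{Matousek}). Apart from uniform continuity, this is all the topology that Theorem~\ref{th-main} requires.

As in~\cite{CMW}, the numerical bound in Theorem~\ref{th-extremal} is deduced from the map by the following result. We use it nowhere else.

\begin{theorem}[Local Borsuk--Ulam theorem, \cite{Jaworowski}]\label{th-localBU}
Let $n\geq\max(1,2d)$. For every continuous map $f$ from $\S^n$ to a finite simplicial complex of dimension at most $d$, there is $u\in\S^n$ with $f(u)=f(-u)$.
\end{theorem}

\section{Spherical dimension}\label{sec-sd}

The two definitions below are those of~\cite{CMW}, written in terms of examples.

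\begin{definition}[Three spherical dimensions]
A class $\H$ admits
\begin{itemize}
\item an \emph{infinitely supported $n$-sphere} if there is a continuous odd map $\S^n\to\Delta^\ant_\H$;
\item an \emph{$n$-sphere} if there is such a map for the restriction of $\H$ to some finite subdomain;
\item a \emph{simplicial $n$-sphere} if, for some simplicial $n$-sphere $\Q$, there is an odd map $\beta\colon V(\Q)\to X\times Y$ that sends every simplex to a realizable set. This sphere is \emph{embedded} if $\beta$ is injective.
\end{itemize}
The suprema of the corresponding $n$ are $\sd_\infty(\H)$, $\sd(\H)$, and $\sd_\simp(\H)$, with value $-1$ if there is no such $n$.
\end{definition}

Over a finite domain, $\Delta_\H$ is the simplicial complex of realizable sets. Since $-\beta(s)=\beta(-s)$ for every simplex $s$, the third item says precisely that $\beta$ is an odd simplicial map to $\Delta^\ant$ of a finite restriction of $\H$. Thus $\sd_\simp\leq\sd\leq\sd_\infty$.

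\begin{definition}[Disambiguations]
A class $\D$ over an antipodal domain \emph{separates} a set $A$ if some $h\in\D$ is $+1$ on $A$ and $-1$ on $-A$. A class over $\S^n$ \emph{disambiguates} $\S^n$ if, for some $\varepsilon>0$, it separates every cap $B(u,\varepsilon)$. A class over $V(\Q)$ \emph{disambiguates} the simplicial sphere $\Q$ if it separates every simplex.
\end{definition}

\section{Proofs for disambiguations}\label{sec-disamb}

\subsection{Pullbacks}

Let $z\colon T\to X\times Y$ be any map, and write $z(t)=(x(t),y(t))$. The \emph{pullback} of $\H$ along $z$ is the class $\H^z=\{h^z\mid h\in\H\}$ over $T$, where
\[
h^z(t)=y(t)\,h(x(t)).
\]
So $h^z(t)=+1$ exactly when $h$ agrees with $z(t)$.

\begin{lemma}\label{lem-pullback}
We have $\VC(\H^z)\leq\VC(\H)$ and $\VCa(\H^z)\leq\VCa(\H)$. If $z$ is odd, then $\H^z$ is antipodal and separates every set $A$ for which $z(A)$ is realizable.
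\end{lemma}
\begin{proof}
If the vectors $(h^z(t_i))_{i\leq k}$ exhaust $Y^k$, then so do the vectors $(h(x(t_i)))_{i\leq k}$, which differ from them by fixed signs. Hence the points $x(t_i)$ are distinct and shattered. The second inequality holds because $(h_i^z(t))_{i\leq k}=\pm(h_i(x(t)))_{i\leq k}$. If $z$ is odd, then every $h^z$ is odd. If moreover $h$ agrees with all of $z(A)$, then $h^z$ is $+1$ on $A$, and so it is $-1$ on $-A$.
\end{proof}

\subsection{Equivalence with spherical dimension}\label{sec-equivalence}

The following statement includes all six conditions from the extended form of the theorem in~\cite{CMW}, and adds condition (ii).

\begin{customthm}{\ref{th-main}}[Extended form]
Let $a$, $b$, and $n\geq0$ be integers. If one of the following properties is held by some class with $\VC\leq a$ and $\VCa\leq b$, then so is each of the others:
\begin{itemize}
\item[(i)] $\sd_\simp\geq n$;
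\item[(ii)] $\sd\geq n$;
\item[(iii)] being an antipodal disambiguation of $\S^n$;
\item[(iv)] being a disambiguation of $\S^n$;
\item[(v)] being an antipodal disambiguation of some simplicial $n$-sphere;
\item[(vi)] being a disambiguation of some simplicial $n$-sphere;
\item[(vii)] admitting an embedded simplicial $n$-sphere.
\end{itemize}
\end{customthm}

\begin{proof}
The implications (vii)$\Rightarrow$(i)$\Rightarrow$(ii), (iii)$\Rightarrow$(iv), and (v)$\Rightarrow$(vi) hold by definition.

\smallskip
\emph{(ii)$\Rightarrow$(iii): take the most likely example.}
After restricting the class to a finite subdomain and the sphere to an equator, we have a finite $X$ and a continuous odd map $f\colon\S^n\to\Delta^\ant_\H$. Let $z(u)$ be the example of largest mass under $f(u)$, with ties broken by a fixed order on $X$. A realizable distribution charges at most one label of each point, so $z$ is well defined and odd.

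By uniform continuity, there is $\varepsilon>0$ such that $\TV(f(u),f(v))<1/|X|$ whenever $v\in B(u,\varepsilon)$. For such $v$, the example $z(v)$ has mass at least $1/|X|$ under $f(v)$, and therefore positive mass under $f(u)$. So $z(B(u,\varepsilon))$ lies in the support of $f(u)$, which is realizable. By Lemma~\ref{lem-pullback}, $\H^z$ is an antipodal disambiguation of $\S^n$ that obeys both bounds.

\smallskip
\emph{(iv)$\Rightarrow$(vi) and (iii)$\Rightarrow$(v): restrict to the vertices.}
Suppose that $\D$ separates all caps of radius $\varepsilon$, and let $\Q$ be an $\varepsilon$-fine triangulation. Every simplex lies in such a cap, so $\D|_{V(\Q)}$ disambiguates $\Q$. Restriction preserves antipodality and both bounds.

\smallskip
\emph{(vi)$\Rightarrow$(vii): keep the same class.}
Let $\D$ disambiguate $\Q$, and let $R\subseteq V(\Q)$ be a set of representatives. Define an odd injection $\beta$ on $V(\Q)$ by
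\[
\beta(yr)=(r,y)\qquad\text{for } r\in R,\ y\in Y.
\]
Given a simplex $s$, take $h\in\D$ that is $+1$ on $s$ and $-1$ on $-s$. If $yr\in s$, then $r\in ys$, so $h(r)=y$. Thus $h$ agrees with all of $\beta(s)$, and $\beta$ is an embedded simplicial $n$-sphere for $\D$.
\end{proof}

The remaining clauses of the statement in~\cite{CMW} have been proved along the way. The last step uses only the values of $\D$ on $R$, so it applies to every restriction $\D|_R$ to representatives. By Lemma~\ref{lem-pullback}, the pullback $\H^\beta$ along any simplicial sphere $\beta\colon V(\Q)\to X\times Y$ is an antipodal disambiguation of $\Q$. Finally, the \emph{disambiguation index} of $\H$ is at least $n$ when some pullback of $\H$ with $y\equiv+1$ disambiguates $\S^n$. By Lemma~\ref{lem-pullback} this property implies (iv), and the identity map gives the converse, so it can be added to the list.

\subsection{The three spherical dimensions coincide}

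Call an odd map $z\colon\S^n\to X\times Y$ \emph{locally realizable} if, for some $\varepsilon>0$, all the sets $z(B(u,\varepsilon))$ are realizable. The restriction of such a map to the vertices of an $\varepsilon$-fine triangulation is a simplicial $n$-sphere. Hence
\begin{equation}\label{eq-local}
\text{if $\H$ has a locally realizable map on $\S^n$, then } \sd_\simp(\H)\geq n.
\end{equation}

\begin{customthm}{\ref{th-three}}
Every class $\H$ satisfies $\sd_\simp(\H)=\sd(\H)=\sd_\infty(\H)$.
\end{customthm}
\begin{proof}
Let $X$ be arbitrary, and let $f\colon\S^n\to\Delta^\ant_\H$ be continuous and odd. By~\eqref{eq-local}, it suffices to find a locally realizable map on $\S^n$.

Put $M=5^{n+1}$, and choose $\varepsilon>0$ so that $\TV(f(u),f(v))<1/(4M)$ whenever $\|u-v\|_2\leq2\varepsilon$. Let $N\subseteq\S^n$ be a maximal set with pairwise Euclidean distances greater than $\varepsilon$. Say that $p\in N$ is \emph{near} $v$ if $\|p-v\|_2\leq2\varepsilon$. At most $M$ points are near any given $v$, because the balls of radius $\varepsilon/2$ around them are disjoint and lie in a ball of radius $5\varepsilon/2$. For each $p\in N$, pick $h_p\in\H$ with $L_{f(p)}(h_p)<1/(4M)$. Then $L_{f(v)}(h_p)<1/(2M)$ whenever $p$ is near $v$.

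Let $v$ run over a set of representatives. Draw $\zeta\sim f(v)$, so that $-\zeta\sim f(-v)$. By a union bound over at most $2M$ events, with positive probability $h_p$ agrees with $\zeta$ for all $p$ near $v$, and with $-\zeta$ for all $p$ near $-v$. Fix such a $\zeta$, and put $z(v)=\zeta$ and $z(-v)=-\zeta$.

By maximality of $N$, every $u$ is within Euclidean distance $\varepsilon$ of some $p\in N$. This $p$ is near every point of $B(u,\varepsilon)$, so $h_p$ agrees with all of $z(B(u,\varepsilon))$.
\end{proof}

Observation~\eqref{eq-local} also gives a quick proof of a known bound~\cite{CCMY,CMW} that we need in the next section.

\begin{lemma}\label{lem-dual}
Every class $\H$ satisfies $\VCa(\H)\leq\sd(\H)+2$.
\end{lemma}
\begin{proof}
Let $h_1,\dots,h_k$ witness $\VCa(\H)\geq k$, where we may assume $k\geq2$. View $\S^{k-2}$ as the set of unit vectors in $\R^k$ with zero sum. For each $u$ there is an example $z(u)=(x,y)$ such that $y\,h_i(x)=\sign u_i$ whenever $u_i\neq0$. Choosing it on representatives makes $z$ odd. The positive coordinates of $u$ sum to $\|u\|_1/2\geq1/2$, so $u_i\geq1/(2k)$ for some $i$. This coordinate stays positive on $B(u,1/(4k))$, so $h_i$ agrees with the whole image of this cap. Now apply~\eqref{eq-local}.
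\end{proof}

\section{Proofs for extremal classes}\label{sec-extremal}

In this section $X=[m]=\{1,\dots,m\}$ and $I=[-1,1]$.

\subsection{Cubical complex of a class}\label{sec-cubical}

A \emph{partial hypothesis} is a vector $g\in\{-1,0,1\}^m$, where $0$ means undefined. We write $g'\geq g$ if $g'_i=g_i$ whenever $g_i\neq0$. We call $g$ \emph{realizable} if some total extension of $g$ belongs to $\E$, and a \emph{cube} of $\E$ if all its total extensions do. For $v\in I^m$, let $\sign(v)$ be its sign vector, and let $\tr(v)$ be the partial hypothesis that keeps the coordinates of $v$ equal to $\pm1$ and replaces the others by $0$. Put
\[
\Omega=\{v\in I^m\mid \sign(v)\text{ is realizable}\},
\qquad
\CC_\E=\{v\in I^m\mid \tr(v)\text{ is a cube}\}.
\]
The \emph{cubical complex} $\CC_\E$ is the union of the faces of $I^m$ whose vertices all lie in $\E$. Unless $\E=Y^m$, it is contained in the boundary $\partial I^m$.

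Send a realizable distribution $\mu$ to the vector $(\mu(i,+1)-\mu(i,-1))_i$, rescaled to have $\ell_\infty$-norm $1$. This is a homeomorphism onto $\Omega\cap\partial I^m$, whose inverse puts mass $|v_i|/\|v\|_1$ on $(i,\sign v_i)$. It turns negation of labels into $v\mapsto-v$. From now on we identify
\[
\Delta_\E=\Omega\cap\partial I^m.
\]
We call a deformation retraction \emph{face-preserving} if it never changes a coordinate equal to $\pm1$.

Let us match this with the formulation in~\cite{CMW}. There, $\Delta_\E$ and $\CC_\E$ are triangulated by chains of nonzero realizable partial hypotheses and by chains of cubes, respectively. For $\E\neq Y^m$ every cube is nonzero and realizable, so the second complex is a full subcomplex of the first. Both are subcomplexes of the barycentric subdivision of $I^m$, in which the chain supporting $v$ has least element $\tr(v)$ and greatest element $\sign(v)$. Their realizations are therefore the two sets above. The retraction of~\cite{CMW} is required to keep each $v$ in the subcomplex spanned by the vertices $g\geq\tr(v)$. This says exactly that the coordinates of $v$ equal to $\pm1$ stay fixed.

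\subsection{Restrictions}

Let $\sh(\E)$ be the family of sets shattered by $\E$. In this subsection we allow the empty class, which shatters nothing. Pajor's inequality~\cite{Pajor} states that $|\E|\leq|\sh(\E)|$ for every class over a finite domain, and $\E$ is \emph{extremal} when equality holds. For a partial hypothesis $g$, let $\E_g=\{h\in\E\mid h\geq g\}$. The next lemma is classical~\cite{BR,BCDK06}, and we include its counting proof.

\begin{lemma}\label{lem-cube}
If $\E$ is extremal and $\E_g$ shatters $S$, then $\E$ has a cube $c\geq g$ whose set of zeros is exactly $S$.
\end{lemma}
\begin{proof}
For $i\in X$, let $\E^+$ and $\E^-$ be the classes over $X\setminus\{i\}$ formed by the concepts with $h_i=+1$ and with $h_i=-1$. Sorting the shattered sets by whether they contain $i$, we get
\[
|\E|=|\sh(\E)|=|\sh(\E^+\cup\E^-)|+|\sh(\E^+)\cap\sh(\E^-)|.
\]
The right side is at least each of the two sums
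\[
|\sh(\E^+)|+|\sh(\E^-)|
\qquad\text{and}\qquad
|\sh(\E^+\cup\E^-)|+|\sh(\E^+\cap\E^-)|,
\]
and by Pajor's inequality each sum is at least $|\E|$. So equality holds throughout. Hence $\E^+$, $\E^-$, and $\E^+\cap\E^-$ are extremal, and $\sh(\E^+\cap\E^-)=\sh(\E^+)\cap\sh(\E^-)$.

Now use induction on $|X|$. If some $g_i$ is nonzero, then $i\notin S$; find the cube in $\E^{g_i}$ and set $c_i=g_i$. If $g=0$ and $i\in S$, then $\E^+\cap\E^-$ shatters $S\setminus\{i\}$; find the cube there and set $c_i=0$. If $g=0$ and $S=\emptyset$, take any concept.
\end{proof}

\subsection{Deformation retraction}

A \emph{cell} is a product of sets of the form $\{j\}$ or $[j,j+1]$ with $j$ an integer. The following is the usual collapse of a prism, as in~\cite[Proposition~0.16]{Hatcher}.

\begin{lemma}\label{lem-prism}
Let $R\subseteq P$ be finite unions of cells. Then $P\times[0,1]$ has a face-preserving deformation retraction onto $(P\times\{1\})\cup(R\times[0,1])$.
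\end{lemma}
\begin{proof}
Go through the cells $\sigma$ contained in $P$ but not in $R$, in order of decreasing dimension. Push $\sigma\times[0,1]$ along the rays from the point $(\text{center of }\sigma,\,-1)$ onto $(\sigma\times\{1\})\cup(\partial\sigma\times[0,1])$, where $\partial\sigma$ is the relative boundary. The prisms over larger cells containing $\sigma$ have already been pushed away, so this motion extends by the identity to the rest of the current space. A point $(w,t)$ moves only if $t<1$ and $w$ is in the relative interior of $\sigma$. In that case the integer coordinates of $w$ are constant on $\sigma$, so they do not change.
\end{proof}

\begin{customthm}{\ref{th-extremal}}[Extended form]
Let $\E\subseteq Y^m$ be extremal.
\begin{enumerate}
\item There is a face-preserving deformation retraction of $\Omega$ onto $\CC_\E$. If $\E\neq Y^m$, it restricts to a deformation retraction of $\Delta_\E$ onto $\CC_\E$. If $\E=Y^m$, then $\CC_\E=I^m$ and $\Delta_\E=\partial I^m$.
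\item In both cases the final map $f_1$ satisfies $f_1(v)\neq f_1(-v)$ for all $v\in\Delta^\ant_\E$, and $\dim\CC_\E=\VC(\E)$.
\item Every class $\H\subseteq\E$ satisfies $\sd(\H)\leq2\VC(\E)-1$ and $\VC^*(\H)\leq\VCa(\H)\leq2\VC(\E)+1$.
\end{enumerate}
\end{customthm}

\begin{figure}[hbt]
\centering
\begin{tikzpicture}[scale=0.95]
\begin{scope}
\draw[dotted] (-1,-1) rectangle (1,1);
\draw[thick,fill=blue!15] (-1,-1)--(0,-1)--(0,0)--(1,0)--(1,1)--(-1,1)--cycle;
\draw[->] (-0.2,-0.55)--(-0.8,-0.55);
\node at (0,-1.45) {$\Omega_0=\Omega$};
\end{scope}
\begin{scope}[xshift=3.8cm]
\draw[dotted] (-1,-1) rectangle (1,1);
\draw[thick,fill=blue!15] (-1,0) rectangle (1,1);
\draw[thick] (-1,-1)--(-1,0);
\draw[->] (0,0.2)--(0,0.8);
\node at (0,-1.45) {$\Omega_1$};
\end{scope}
\begin{scope}[xshift=7.6cm]
\draw[dotted] (-1,-1) rectangle (1,1);
\draw[ultra thick,blue] (-1,-1)--(-1,1)--(1,1);
\node at (0,-1.45) {$\Omega_2=\CC_\E$};
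\end{scope}
\end{tikzpicture}
\caption{The two steps of the retraction for $\E=\{{-}{-},\,{-}{+},\,{+}{+}\}$.}
\label{fig-push}
\end{figure}

\begin{proof}
\emph{(1.)} For $0\leq k\leq m$ and a cube $c$ whose zeros lie in $[k]$, define the box $K_k(c)=J_1\times\dots\times J_m$ by
\[
J_i=\begin{cases}
I & \text{if } i\leq k \text{ and } c_i=0,\\
\{c_i\} & \text{if } i\leq k \text{ and } c_i\neq0,\\
\text{the segment from $0$ to $c_i$} & \text{if } i>k.
\end{cases}
\]
Let $\Omega_k$ be the union of these boxes. Then $\Omega_0=\Omega$ and $\Omega_m=\CC_\E$; see Figure~\ref{fig-push}. It suffices to find, for each $k\geq1$, a face-preserving deformation retraction of $\Omega_{k-1}$ onto $\Omega_k$.

Write points as $(w,t)$, where $t$ is the $k$th coordinate. Let $\pi(c)$ be the box $K_k(c)$ with its $k$th factor deleted. Let $P_+$, $P_-$, and $P_0$ be the unions of the $\pi(c)$ over the cubes with zeros in $[k]$ and with $c_k=+1$, $-1$, and $0$, respectively. By definition,
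\begin{align*}
\Omega_{k-1}&=(P_+\times[0,1])\cup(P_-\times[-1,0]),\\
\Omega_k&=(P_+\times\{1\})\cup(P_-\times\{-1\})\cup(P_0\times I).
\end{align*}
We claim that
\begin{equation}\label{eq-key}
P_+\cap P_-=P_0.
\end{equation}

Replacing $c_k=0$ by $\pm1$ turns a cube into a cube with the same $\pi(c)$, so $P_0\subseteq P_+\cap P_-$. Conversely, let $w\in\pi(c^+)\cap\pi(c^-)$, where $c^\pm_k=\pm1$. Put $S=\{i<k\mid |w_i|<1\}$. Let $g$ be zero on $S\cup\{k\}$, and let $g_i=\sign w_i$ elsewhere. By the definition of the boxes, both $c^+$ and $c^-$ vanish on $S$, and neither has a sign opposite to a sign of $g$. So $g$, any pattern on $S$, and either one of $c^\pm$ have a common total extension, and this extension is a concept. Hence $\E_g$ shatters $S\cup\{k\}$, and Lemma~\ref{lem-cube} gives a cube $c\geq g$ whose set of zeros is $S\cup\{k\}$. For this cube we have $J_i=I$ for $i\in S$, and $w_i=c_i$ for the other $i<k$. For $i>k$, the coordinate $w_i$ is zero or has sign $c_i$. Thus $w\in\pi(c)\subseteq P_0$, which proves~\eqref{eq-key}.

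Apply Lemma~\ref{lem-prism} with $R=P_0$ to $P_+\times[0,1]$, and its mirror image to $P_-\times[-1,0]$. By~\eqref{eq-key}, these two closed sets meet in $P_0\times\{0\}$, which both deformations fix. Together they retract $\Omega_{k-1}$ onto $\Omega_k$, as required.

A face-preserving deformation keeps boundary points of $I^m$ on the boundary. So when $\CC_\E\subseteq\partial I^m$, it restricts to a deformation retraction of $\Delta_\E$ onto $\CC_\E$. The description for $\E=Y^m$ is immediate from the definitions.

\smallskip
\emph{(2.)} Every $v\in\Delta^\ant_\E$ has a coordinate $v_i=\pm1$. Then $f_1(v)_i=v_i$, while $f_1(-v)_i=-v_i$. By Lemma~\ref{lem-cube} with $g=0$, the sets of zeros of the cubes are exactly the shattered sets, so $\dim\CC_\E=\VC(\E)$.

\smallskip
\emph{(3.)} Let $d=\VC(\E)$, and let $f\colon\S^n\to\Delta^\ant_\H\subseteq\Delta^\ant_\E$ be continuous and odd. As $\Delta^\ant_\E$ is nonempty, some point is shattered, so $d\geq1$. The map $f_1\circ f$ takes $\S^n$ to a finite $d$-dimensional complex and identifies no antipodal pair. By Theorem~\ref{th-localBU}, $n\leq2d-1$. If there is no such $f$, then $\sd(\H)=-1\leq2d-1$. The bound on the dual dimensions follows from Lemma~\ref{lem-dual}.
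\end{proof}

Since $\Omega$ is star-shaped about the origin, part (1) also recovers the known fact that the cubical complex of an extremal class is contractible.

\begin{thebibliography}{99}

\bibitem{AHHM}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
A theory of PAC learnability of partial concept classes.
In \emph{FOCS}, 2021.

\bibitem{BCDK06}
H.-J.~Bandelt, V.~Chepoi, A.~Dress, and J.~Koolen.
Combinatorics of lopsided sets.
\emph{European Journal of Combinatorics}, 27:669--689, 2006.

\bibitem{BCDK26}
H.-J.~Bandelt, V.~Chepoi, A.~Dress, and J.~Koolen.
Geometry of ample/lopsided sets.
arXiv:2603.27835, 2026.

\bibitem{BHHLT}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Simplicial covering dimension of extremal concept classes.
arXiv:2511.11819, 2025.

\bibitem{BR}
B.~Bollob\'as and A.~J.~Radcliffe.
Defect Sauer results.
\emph{Journal of Combinatorial Theory, Series A}, 72:189--208, 1995.

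\bibitem{BKT}
R.~Bourneuf, A.~Kiladjian, and S.~Thomass\'e.
Ramsey obstructions to disambiguation.
arXiv:2609.16359, 2026.

\bibitem{CCMW}
J.~Chalopin, V.~Chepoi, S.~Moran, and M.~K.~Warmuth.
Unlabeled sample compression schemes and corner peelings for ample and maximum classes.
\emph{Journal of Computer and System Sciences}, 127:1--28, 2022.

\bibitem{CCHMY}
Z.~Chase, B.~Chornomaz, S.~Hanneke, S.~Moran, and A.~Yehudayoff.
Dual VC dimension obstructs sample compression by embeddings.
In \emph{COLT}, 2024. arXiv:2405.17120.

\bibitem{CCMY}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff.
Local Borsuk--Ulam, stability, and replicability.
In \emph{STOC}, 2024.

\bibitem{CMW}
B.~Chornomaz, S.~Moran, and T.~Waknine.
Spherical dimension.
arXiv preprint, March 2025.

\bibitem{Hatcher}
A.~Hatcher.
\emph{Algebraic Topology}.
Cambridge University Press, 2002.

\bibitem{Jaworowski}
J.~Jaworowski.
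Periodic coincidence for maps of spheres.
\emph{Kobe Journal of Mathematics}, 17:21--26, 2000.

\bibitem{Lawrence}
J.~Lawrence.
Lopsided sets and orthant-intersection by convex sets.
\emph{Pacific Journal of Mathematics}, 104:155--173, 1983.

\bibitem{Matousek}
J.~Matou\v{s}ek.
\emph{Using the Borsuk--Ulam Theorem}.
Springer, 2003.

\bibitem{Pajor}
A.~Pajor.
\emph{Sous-espaces $\ell_1^n$ des espaces de Banach}.
Hermann, 1985.

\bibitem{ST}
G.~Simonyi and G.~Tardos.
Local chromatic number, Ky Fan's theorem, and circular colorings.
\emph{Combinatorica}, 26:587--626, 2006.

\end{thebibliography}

\end{document}
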